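# Histograms from One Shuffled Message When the Randomizers Differ

Claude

*Autonomous unpublished manuscript*

## Abstract

In the one-message shuffled model of differential privacy, the optimal error for histograms over a large domain is known to be about $n^{1/4}$. That bound, like the lower bounds of Cheu, Smith, Ullman, Zeber and Zhilyaev, assumes that all $n$ users run the same randomizer. We ask what happens when a public lottery gives different users different randomizers.

We show that the optimal error for a count drops to $\tilde\Theta(n^{1/5})$. With at most $G$ distinct randomizers it is $\tilde\Theta((n/G)^{1/4}+n^{1/5})$. The lower bound holds for every analyzer. All counts can be estimated simultaneously with error $\tilde O(n^{3/14})$, which is also polynomially below the known bound. Our protocols are non-interactive, and every user sends exactly one message of logarithmic length.

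## 1 Introduction

Cheu et al. [CSUZZ19] formalized the *shuffled model*, in which users randomize their data and an untrusted analyzer receives the resulting messages in random order. They singled out the *one-message* version and proved the first lower bounds for it, including one for histograms. Ghazi et al. [GGKPV21] later determined the optimal histogram error in this version. For constant $\varepsilon$, inverse-polynomial $\delta$ and domain size $D$, it is $\tilde\Theta(\min\{n^{1/4},\sqrt D\})$.

The lower-bound section of [CSUZZ19] opens with two restrictions: each user sends one message, and all randomizers are identical. The first has been studied at length. The second looks harmless, since making users behave differently should only make their messages easier to tell apart.

*Is it harmless? If not, how accurate can a one-message histogram be?* We make two contributions.

- We give a simple protocol with publicly assigned roles whose error is polynomially below $n^{1/4}$. The analyzer knows how many users have each role, so it can learn from a report that fails to arrive. The user who withholds that report spends its one message protecting the others.

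- We prove a matching lower bound on the error of each count, for every number of roles. The proof finds many ways for up to three users to exchange messages so that a count changes and the shuffler's output does not.

### 1.1 Background and Related Work

**Histograms.** Up to logarithmic factors, the error is constant in the central model and $\sqrt n$ in the local model [BS15]. Shuffled protocols achieve polylogarithmic error with several messages per user [CSUZZ19, GGKPV21], and even with $1+o(1)$ messages in expectation [LWY22]. Those protocols put their noise in the extra messages. With exactly one message, every noise message displaces somebody's report.

**Non-identical randomizers.** Balle et al. [BBGN20, §2.4] mention user-dependent randomizers and observe that they can cancel the benefit of shuffling. Erlingsson et al. [EFMRTT19] allow different randomizers, but apply them after the data has been permuted, so nobody knows which user ran which. Here the assignment is public.

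**Borrowed ideas.** Our privacy proof is the blanket argument of [BBGN19]. Reporting a value by a pairwise independent set follows [FT21]. Lemma 5.1 adapts the shuffled-to-local argument of [CSUZZ19] (see also the dominated protocols of [CGKM21]), with a hard distribution like those of [BS15, GGKPV21]. Lemma 5.2 is a discrete Cramér–Rao argument. Building cycles from conditionally independent copies comes from entropy proofs of subgraph-counting inequalities [KR11], and conditioning to make a distribution nearly uniform is as in [ANSTV07].

## 2 Overview of Results

**The model.** User $u$ holds $x_u\in[D]$ and sends one message, using a randomizer that may depend on $u$ and on a public random string. A protocol *has $G$ roles* if, for each public string, at most $G$ of the randomizers are distinct. Thus $G=1$ means identical randomizers and $G=n$ is no restriction. The analyzer outputs estimates $\hat n_v$ of the counts $n_v=|\{u:x_u=v\}|$.

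Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, $D\ge2$ and
$$\kappa=\frac{\ln(2/\delta)}{\varepsilon^2}.$$
The letter $C$ denotes a large absolute constant, not always the same one.

### 2.1 Algorithmic Results

**Theorem 2.1.** *Let $n\ge C\kappa$ and $G\ge2$. There is an $(\varepsilon,\delta)$-differentially private one-message protocol with $G$ roles such that, for every dataset and every $v$, the estimate $\hat n_v$ is unbiased and has standard deviation*
$$O\big((\kappa n/G)^{1/4}+\kappa^{3/10}n^{1/5}\big).$$

**Theorem 2.2.** *Let $n\ge C\kappa\log^2D$. There is an $(\varepsilon,\delta)$-differentially private one-message protocol such that, for every dataset, with probability at least $0.99$,*
$$\max_v|\hat n_v-n_v|=O\big(\kappa^{2/7}\,n^{3/14}\log^{4/7}D\big).$$

**Intuition.** Ignore $\kappa$. Suppose that $M$ users send *cover*, meaning noise that is independent of their data. This hides reports with false-positive rate $1/M$, which contribute variance $n/M$. The data of the $M$ users is lost, which contributes variance $M$. Balancing the two gives error $n^{1/4}$.

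Now split the domain into $g$ buckets, and give some users, the *helpers*, a bucket as their role. A helper sends cover only when its value lies in its own bucket. By counting the missing reports of a role, the analyzer estimates how many helpers did so. Only about $M/g$ of the lost values can then be confused with a given $v$, so the variance becomes $n/M+M/g$.

The helpers need cover too. There are about $gM$ of them, so their reports need false-positive rate $1/g^2$. Hiding such reports in each of $g$ roles takes $g^3$ cover messages. Hence $M\ge g^3$, and the best choice is $g=n^{1/5}$.

**Communication complexity.** Each message has $O(\log(nD))$ bits.

### 2.2 Negative Results

**Theorem 2.3.** *Let $n\ge C$ and $\delta\le1/(100n)$. Suppose that a $(1,\delta)$-differentially private one-message protocol with $G$ roles satisfies $\Pr[|\hat n_v-n_v|\le\alpha]\ge0.9$ for every dataset and every $v$. Then*
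$$\alpha+8\sqrt{n/D}+1\ \ge\ \frac{(n/G)^{1/4}+n^{1/5}}{(\log n)^{C}}.$$

For $D\ge n$ and $\varepsilon=1$, Theorem 2.1 is therefore optimal for every $G$, up to factors polylogarithmic in $n$ and $1/\delta$.

### 2.3 Comparison to [GGKPV21]

The table gives the optimal error for $D\ge n$, omitting polylogarithmic factors.

| | Local | Shuffled, identical randomizers | Shuffled, any randomizers (this paper) |
|---|---|---|---|
| Each count | $n^{1/2}$ | $n^{1/4}$ | $n^{1/5}$ |
| All counts at once | $n^{1/2}$ | $n^{1/4}$ | between $n^{1/5}$ and $n^{3/14}$ |

The case $G=1$ of Theorem 2.3 shows that the improvement really needs distinct randomizers. Public randomness does not give it, and neither does asking for one count at a time. We do not determine the optimal exponent for all counts at once.

## 3 Model and Preliminaries

A protocol consists of a public random string $W$, randomizers $R_1,\dots,R_n$ determined by $W$, and an analyzer. The randomizers use independent private coins and share a countable message space. We write $R_u(y|x)$ for the probability that user $u$ sends $y$ on input $x$. The analyzer receives $W$ and the multiset of the $n$ messages.

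**Definition 3.1.** The protocol is *$(\varepsilon,\delta)$-differentially private* if, for all datasets $\mathbf x,\mathbf x'$ differing in one user and all events $E$,
$$\Pr_{\mathbf x}[(W,\text{multiset})\in E]\le e^\varepsilon\Pr_{\mathbf x'}[(W,\text{multiset})\in E]+\delta .$$

The adversary sees $W$, and hence every user's randomizer. The probabilities include the draw of $W$, so the dataset is fixed before the roles are assigned. Our protocol needs this, and it is not private for every fixed assignment of roles. It does not need a trusted party to run the lottery: each user can draw its own role and announce it in the clear.

## 4 A Protocol for Histograms

### 4.1 The Protocol

The protocol has integer parameters $g,L\ge1$ with $g^5L^2\le n/\kappa$. Put
$$M=\sqrt{ng/\kappa}\ \ge g^3L,\qquad \eta=\frac{C_1\kappa gM}{n},\qquad \theta=\frac{\eta}{2g},$$
where $C_1$ is a large constant. Then $\eta\le C_1(\kappa/n)^{1/5}$, which is at most 1 when $n\ge C\kappa$. Choose powers of two $q_0\in(\frac1{4M},\frac1{2M}]$ and $q_1\in(\frac1{4g^2},\frac1{2g^2}]$.

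A *$q$-set* is a random $S\subseteq[D]$ that contains each element with probability $q$, pairwise independently. Concretely, embed $[D]$ in a binary field of size at least $\max\{D,1/q\}$ and choose a uniformly random affine map. Let $S$ consist of the elements whose image begins with $\log_2(1/q)$ zeros. A set is transmitted by sending the map.

> **Public string.** Draw independent uniformly random functions $H_1,\dots,H_L:[D]\to[g]$. Independently, give each user the role $\tau=0$ with probability $1-\eta$, and otherwise a uniform role $\tau=(l,j)\in[L]\times[g]$. Let $T_0=\emptyset$ and $T_{(l,j)}=H_l^{-1}(j)$.
>
> **Cover distribution $P$.** Output $(\tau,c,S)$, where $\tau$ is $0$ with probability $1/2$ and otherwise a uniform nonzero role, and $c$ is a uniform bit. The set $S$ is a $q_0$-set if $\tau=0$ and a $q_1$-set otherwise.
>
> **Randomizer with role $\tau$ and input $x$.** Let $c=\mathbf 1[x\in T_\tau]$. If $c=1$, then with probability $1/2$ send *cover*, that is, a fresh sample from $P$. In all other cases send a *report*: a sample from $P$ conditioned on beginning with $(\tau,c)$ and on $x\in S$.
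>
> **Analyzer.** For a message $y=(\tau,c,S)$ in which $S$ is a $q$-set, let $\chi_v=(\mathbf 1[v\in S]-q)/(1-q)$ and
> $$\phi_v(y)=\begin{cases}\chi_v & v\notin T_\tau,\\ -1 & v\in T_\tau,\ c=0,\\ 2\chi_v-2 & v\in T_\tau,\ c=1.\end{cases}$$
> With $\tau_u$ the role of user $u$, output
> $$\hat n_v=|\{u:v\in T_{\tau_u}\}|+\sum_{\text{messages }y}\phi_v(y)-n\theta\,\mathbb E_P[\phi_v].$$

Every value lies in exactly $L$ of the $gL$ sets $T_{(l,j)}$. So, for any dataset and any $H_1,\dots,H_L$, the users send cover independently, each with probability $\theta$.

### 4.2 Privacy Analysis

**Claim 4.1.** *The protocol is $(\varepsilon,\delta)$-differentially private.*

*Proof.* A report is a sample from $P$ conditioned on an event of probability $q_0/4$ or $q_1/(4gL)$. Both are at least $1/K$, where $K=16M$. Hence every message distribution $Q$, for any role and input, satisfies $Q\le KP$ pointwise.

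Fix two datasets that differ at user $u$. The number $k$ of other users who send cover is $\mathrm{Bin}(n-1,\theta)$. By the Chernoff bound, $k\ge C_1\kappa M/8$ except with probability $\delta/2$.

Condition on $W$, on which other users send cover, and on the other users' reports. These have the same distribution under both datasets. Suppose that $k\ge C_1\kappa M/8$, and let $Q,Q'$ be the message distributions of $u$ under the two datasets.

The view is now a function of a randomly ordered list $y_0,\dots,y_k$, consisting of the $k$ cover messages and the message of $u$. The likelihood ratio of this list between the two datasets is
$$\frac{\sum_jQ(y_j)/P(y_j)}{\sum_jQ'(y_j)/P(y_j)} .$$
Each sum consists of $k$ independent terms in $[0,K]$ with mean 1, and one more term that is at most $K\le\varepsilon k/12$. Both sums therefore lie in $(1\pm\varepsilon/3)k$, except with probability $4e^{-\varepsilon^2k/(48K)}\le\delta/2$. When they do, the ratio is at most $e^\varepsilon$. ∎

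### 4.3 Accuracy Analysis

Let $\sigma^2=\sqrt{n\kappa/g}$. Let $\rho(x,v)$ be the fraction of indices $l$ with $H_l(x)=H_l(v)$.

**Claim 4.2.** *Given $H_1,\dots,H_L$, the error $\hat n_v-n_v$ is a sum of $n$ independent mean-zero terms bounded by $O(1)$. Its variance is*
$$O\Big(\sigma^2+\sigma^2\cdot\frac gn\sum_{u:\,x_u\ne v}\rho(x_u,v)\Big).$$

*Proof.* Let $y_u$ be the message of user $u$. The error is $\sum_u(\xi_u+\zeta_u)$, where
$$\xi_u=\mathbf 1[v\in T_{\tau_u}]+\phi_v(y_u)\mathbf 1[\text{report}]-\mathbf 1[x_u=v],\qquad \zeta_u=\phi_v(y_u)\mathbf 1[\text{cover}]-\theta\,\mathbb E_P[\phi_v].$$
We always have $|\chi_v|\le1$, and $\chi_v=1$ in a report of $v$. In any other report, and in cover, $\chi_v$ has mean 0 and second moment at most $2q$.

Fix the role of $u$ and write $T=T_{\tau_u}$. There are four cases.

1. If $x_u=v$, then $\xi_u=0$, whether $u$ reports or sends cover.
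2. If $x_u\neq v$ and $v\notin T$, then $\xi_u=\chi_v\mathbf 1[\text{report}]$. This has mean 0 and second moment at most $2q$.
3. If $v\in T$ and $x_u\notin T$, then $\xi_u=0$.
4. If $x_u\ne v$ and both lie in $T$, then $\xi_u$ is $1$ or $2\chi_v-1$ with equal probability. This has mean 0.

The last case has probability $\eta\rho(x_u,v)/g$ over the choice of role.

Next, $\mathbb E\zeta_u=0$. Under $P$ the event $v\in T_\tau$ has probability $1/(2g)$, and $q_0,q_1\le1/g$. So $\mathbb E\zeta_u^2=O(\theta/g)$.

The total variance is therefore
$$O\Big(\frac nM+\frac{n\eta}{g^2}+\frac\eta g\sum_{u:\,x_u\ne v}\rho(x_u,v)\Big).$$
Finally, $n/M=\sigma^2$ and $n\eta/g^2=C_1\sigma^2$. ∎

### 4.4 Setting the Parameters

*Proof of Theorem 2.1.* Take $L=1$ and $g=\min\{G-1,\lfloor(n/\kappa)^{1/5}\rfloor\}$. There are $g+1\le G$ roles. Since $\mathbb E\rho(x,v)=1/g$ for $x\ne v$, Claim 4.2 gives variance $O(\sigma^2)$. ∎

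*Proof of Theorem 2.2.* Take $L=\lceil Cg\ln D\rceil$ and the largest $g$ with $g^5L^2\le n/\kappa$. Then $g=\Theta((n/(\kappa\log^2D))^{1/7})$. By Chernoff and union bounds, with probability at least $0.995$ we have $\rho(x,v)\le2/g$ for all $x\ne v$. In that case, Bernstein's inequality and a union bound give maximum error $O(\sigma\sqrt{\log D}+\log D)$ with probability at least $0.995$. Substituting $g$ and using $n\ge C\kappa\log^2D$ gives the theorem. ∎

## 5 Lower Bounds for Arbitrary Randomizers

In this section we prove Theorem 2.3. Fix a protocol as in that theorem and put
$$\bar\alpha=\alpha+8\sqrt{n/D}+1.$$
We include the analyzer's coins in $W$, which does not affect privacy. Logarithms are to base 2.

We define a quantity $B$ that plays the part of the number of cover messages. We then show, up to polylogarithmic factors, that
$$n/\bar\alpha^2\ \le\ B\ \le\ \min\{G\bar\alpha^2,\ \bar\alpha^3\}.$$

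### 5.1 The Randomizers Lie Under a Common Blanket

For a given public string, define
$$\mu_u(y)=\frac1D\sum_xR_u(y|x),\qquad \Lambda_v(y)=\sum_uR_u(y|v).$$
Let $\beta(y)$ be a median of $\Lambda_1(y),\dots,\Lambda_D(y)$, and let $B=\sum_y\beta(y)\le2n$.

In *experiment $v$*, each user is independently *marked* with probability $1/2$. Marked users hold $v$, and the others hold independent uniform values. Let
$$\Delta=(\text{number of marked users})+\frac n{2D}-\hat n_v .$$
Call $v$ *good* for a public string if, given that string, $\Pr[|\Delta|\le\bar\alpha-1]\ge1/4$ in experiment $v$.

**Lemma 5.1.** *There is a public string for which*

1. *at least $3D/4$ values are good, and*
2. *for every user $u$, a uniform $x$ and a message $z\sim R_u(\cdot|x)$ satisfy $R_u(z|x)\le6\beta(z)$ with probability at least $1/2$.*

*Proof.* The number of unmarked users holding $v$ is $\mathrm{Bin}(n,\frac1{2D})$. By Chebyshev's inequality and the accuracy assumption, $|\Delta|\le\bar\alpha-1$ with probability at least $0.89$. Each $v$ is therefore good with probability at least $0.85$ over $W$. By Markov's inequality, item 1 fails with probability at most $0.6$.

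Fix $u,x,v$. Let $\mathcal Y=\{y:R_u(y|x)>6\Lambda_v(y)\}$, a set determined by $W$, and let $\gamma=\mathbb E_W R_u(\mathcal Y|x)$. Consider the event that some message lies in $\mathcal Y$. When everyone holds $v$, its probability is at most $\gamma/6$. When $u$ holds $x$ instead, its probability is at least $\gamma$. Privacy gives $\gamma\le e\gamma/6+\delta$, so $\gamma\le2\delta$.

If $R_u(z|x)>6\beta(z)$, then $z\in\mathcal Y$ for at least half of all $v$. This event therefore has probability at most $4\delta$ over $W,x,z$. By Markov's inequality and a union bound over $u$, item 2 fails with probability at most $8n\delta\le0.08$. ∎

Fix such a string from now on. Item 2 implies $B>0$.

### 5.2 Trades Force Error

Fix a good $v$. A *trade* of size $k\le3$ consists of distinct users $u_0,\dots,u_{k-1}$ and messages $y_0,\dots,y_{k-1}$. Its *old* and *new* edges are
$$e_i=(u_i,y_i),\qquad e_i'=(u_{i+1\bmod k},\,y_i).$$
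The edge $e_0$ has *capacity* $R_{u_0}(y_0|v)$. Every other edge $(u,y)$ has capacity $\mu_u(y)$.

A *side* is a nonempty set of positions of old edges, or a nonempty set of positions of new edges. A measure $\nu$ on trades of size $k$ is *feasible* if the following holds: for every side and every choice of edges at its positions, the trades having those edges have total mass at most the product of their capacities.

**Lemma 5.2.** *A feasible measure has total mass $F=O(\bar\alpha^2)$.*

*Proof.* Work in experiment $v$, and define two events for each trade $T$.

- $\mathcal O_T$: each $u_i$ sends $y_i$, and $u_0$ is the only marked user of $T$.
- $\mathcal N_T$: each $u_{i+1}$ sends $y_i$, and no user of $T$ is marked.

Each edge prescribes the mark and message of one user, and that prescription has probability half the edge's capacity. Put
$$\Phi=\sum_T\nu(T)\frac{\mathbf 1[\mathcal O_T]}{\Pr[\mathcal O_T]},\qquad \Phi'=\sum_T\nu(T)\frac{\mathbf 1[\mathcal N_T]}{\Pr[\mathcal N_T]} .$$
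Both have mean $F$.

We claim that both have variance $O(F)$. Two of the normalized indicators are uncorrelated if their trades share no user, and negatively correlated if their prescriptions conflict. Otherwise they share a nonempty set of prescriptions, and their covariance is at most $8$ divided by the product of the shared capacities. Given the first trade, there are $O(1)$ choices for the shared edges and for their positions in the second trade. By feasibility, each choice contributes at most $8$ when summed against $\nu$. Summing over the first trade proves the claim.

The events $\mathcal O_T$ and $\mathcal N_T$ contribute the same multiset of messages, and the first has one more marked user. So $\Delta$ given $\mathcal O_T$ is distributed as $\Delta+1$ given $\mathcal N_T$. Let $\psi$ clip its argument to $[-\bar\alpha,\bar\alpha]$. Then
$$\mathbb E[(\Phi-\Phi')\psi(\Delta)]=\mathbb E\big[\Phi'\,(\psi(\Delta+1)-\psi(\Delta))\big]\ge\mathbb E\big[\Phi'\,\mathbf 1[|\Delta|\le\bar\alpha-1]\big]\ge\frac F4-O(\sqrt F).$$
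By Cauchy–Schwarz, the left side is $O(\bar\alpha\sqrt F)$. ∎

### 5.3 Feasible Measures from Random Walks

For discrete random variables $A,A',A''$, write $p(A)$ for the probability of the value that $A$ takes. Define the random variables
$$h(A|A'')=-\log p(A|A''),\qquad \iota(A;A'|A'')=\log\frac{p(A,A'|A'')}{p(A|A'')\,p(A'|A'')} .$$
Write $f\lesssim f'$ if $\Pr[f>f'+C\log\log n]\le C/\log n$, and write $f\approx f'$ if this holds in both directions. We combine only a bounded number of such relations. Between constants, they are ordinary inequalities up to $O(\log\log n)$.

For any probability mass function $\pi$ we have $\mathbb E[\pi(A)/p(A)]\le1$. By Markov's inequality,
$$\log\pi(A)\lesssim\log p(A).\tag{1}$$
In particular, $\iota(A;A'|A'')\gtrsim0$. Three further facts hold exactly: the chain rule, the bound $\iota(A;A'|A'')\le h(A|A'')$, and the vanishing of $\iota$ under conditional independence. Consequently, up to $\lesssim$, the quantity $\iota$ is monotone in each of its first two arguments, and $\iota(A;A'|A'')\lesssim\iota(A,A'';A')$.

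A *walk* is a random tuple $(V;U_0,Y_0,\dots,U_{k-1},Y_{k-1})$ with $k\le3$, whose *target* $V$ is always good. Its users need not be distinct. Define edges, capacities and sides as for trades, with $v=V$. For a side $J$ with edges $e_J$, define the *load*
$$\lambda(J)=\log p(e_J|V)-\sum_{e\in e_J}\log\mathrm{cap}(e).$$

**Lemma 5.3.** *If a walk and a number $f$ satisfy $\lambda(J)\lesssim-f$ for every side $J$, then $2\log\bar\alpha\gtrsim f$.*

*Proof.* With probability at least $1/2$, all loads are at most $-f+\log K$, where $K=(\log n)^{O(1)}$. Call this event $\Omega$.

By erasing loops, the closed sequence $U_0\to U_1\to\dots\to U_0$ contains a simple cycle through its first step. The set $I$ of steps of this cycle, with their messages, forms a trade. The edges of that trade are edges of the walk, with the same capacities.

There are at most four possible sets $I$, so some $v$ and $I_0$ satisfy $\Pr[\Omega,\,I=I_0\mid V=v]\ge1/8$. Take the distribution of the trade given $V=v$, restrict it to the event $\Omega\cap\{I=I_0\}$, and multiply it by $2^f/K$. Any choice of edges $e_J$ that occurs in $\Omega$ receives mass at most
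$$\frac{2^f}{K}\,p(e_J|v)\le\prod_{e\in e_J}\mathrm{cap}(e).$$
So the measure is feasible. Its mass is at least $2^f/(8K)$, and Lemma 5.2 applies. ∎

### 5.4 Three Walks

Let $b=\log B$. The following experiment samples a cover message $Y$, a user $U$ who sends it on input $V$, and an ordinary message $Z$ of the same user.

1. Draw $Y$ from $\beta/B$.
2. Draw $V$ uniformly from the good values with $\Lambda_V(Y)\ge\beta(Y)$. There are at least $D/4$ of these.
3. Draw $U$ with probability $R_U(Y|V)/\Lambda_V(Y)$.
4. Draw a uniform good value $X$, and then $Z\sim R_U(\cdot|X)$.

Call this distribution $p_0$. By Lemma 5.1, $R_U(Z|X)\le6\beta(Z)$ with probability at least $1/3$. Also
$$0\lesssim\iota(Y;Z)\lesssim\iota(U;Z)\le h(U)\lesssim\log n.$$
So there are integers $a,r,s$ for which the following event has probability $\Omega(1/\log^3n)$:
$$R_U(Z|X)\le6\beta(Z),\quad\lfloor h(U)\rfloor=a,\quad\lfloor\iota(U;Z)\rfloor=r,\quad\lfloor\iota(Y;Z)\rfloor=s.$$

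Let $p$ be $p_0$ conditioned on this event. From now on, the tuple has distribution $p$. For any subtuple $A$ we have $p(A)\le O(\log^3n)\,p_0(A)$. Together with (1), this gives $\log p(A)\approx\log p_0(A)$. Conditioning therefore preserves every $h$ and $\iota$ up to $\approx$.

**Claim 5.4.** *Under $p$,*
$$h(U)\approx a,\qquad\iota(U;Z)\approx\iota(V,Y,U;Z)\approx r,\qquad\iota(Y;Z)\approx s,\tag2$$
$$\iota(V;Y)\lesssim0,\qquad\iota(V;U)\lesssim a-b,\qquad\iota(X;U,Z)\lesssim b-r,\tag3$$
$$\log R_U(Y|V)\gtrsim b+\log p(U,Y|V),\qquad\log\mu_U(Y)\gtrsim b+\log p(U,Y),\tag4$$
$$\log\mu_U(Z)\gtrsim a+\log p(U,Z)\approx r+\log p(Z).\tag5$$
*Moreover, $0\lesssim s\lesssim r\lesssim b\lesssim a$ and $r\lesssim\log G$.*

*Proof.* Under $p_0$, the message $Z$ is independent of $(V,Y)$ given $U$. This gives (2).

By (1), $\log p(V)\gtrsim-\log D$. By construction,
$$p_0(v|y)\le\frac4D,\qquad p_0(v,y,u)\le\frac{4R_u(y|v)}{BD}.$$
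The first inequality gives $\iota(V;Y)\lesssim0$. The second gives the first part of (4), and summing it over $v$ gives the second part. Summing it over $y$ gives $\log p(U|V)\lesssim-b$, and hence $\iota(V;U)\lesssim a-b$.

Applying (1) to $\beta/B$ gives
$$\log p(Z|U,X)\approx\log R_U(Z|X)\lesssim\log\beta(Z)\lesssim b+\log p(Z).$$
So $\iota(X;Z|U)\lesssim b-r$. Since $\iota(X;U)\approx0$, this completes (3). Inequality (5) follows from $p_0(z|u)\le\frac43\mu_u(z)$.

The ordering of $s,r,b,a$ follows from (2), (3) and $\iota\gtrsim0$. Finally, under $p_0$ the message $Z$ depends on $U$ only through its role, so $r\lesssim h(\text{role of }U)\lesssim\log G$. ∎

These estimates give rules for bounding loads. Among the edges other than $e_0$, give *weight* $b$ to those distributed as $(U,Y)$, and weight $a$ to those distributed as $(U,Z)$. By (4), (5) and the chain rule:

- An edge $e$ of weight $\omega$, taken alone, has load $\lesssim\iota(V;e)-\omega$.
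- Appending $e$ to edges $e_J$ raises the bound on their load by $\iota(e;V,e_J)-\omega$.
- Two edges $e,\tilde e$ of weights $\omega,\tilde\omega$ have load $\lesssim\iota(V;e,\tilde e)+\iota(e;\tilde e)-\omega-\tilde\omega$.
- We may *shorten* an edge of weight $a$, replacing it by its message alone with weight $r$. This is valid by (5), because forgetting a user only increases $p(e_J|V)$.

**Claim 5.5 (one user).** $\ 2\log\bar\alpha\gtrsim a+r-b$ *and* $2\log\bar\alpha\gtrsim\log n-b$.

*Proof.* Use the walk $(X;U,Z)$, whose target is $X$. Its old edge has load
$$\log p(U,Z|X)-\log R_U(Z|X)\approx\log p(U|X)\approx-a.$$
By (3), its new edge has load $\lesssim b-r-a$. Since $b\gtrsim r$, Lemma 5.3 gives the first bound.

This argument did not use $V$ or $Y$. Repeat it with $U$ drawn uniformly from all users in place of steps 1–3, conditioning in the same way. The new constants satisfy $a\approx\log n$ and $r\gtrsim0$, which gives the second bound. ∎

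Return to the original $a,r,s$, and put
$$t=r-s\gtrsim0,\qquad m=a+s-b\gtrsim0.$$

**Claim 5.6 (two users).** $\ 2\log\bar\alpha\gtrsim b-t$.

*Proof.* Draw $(V,Y,U,Z)$ from $p$. Then draw $U'$ afresh from the conditional distribution of $U$ given $(Y,Z)$. The walk $(V;U,Y,U',Z)$ has edges
$$e_0=(U,Y),\quad e_1=(U',Z),\qquad e_0'=(U',Y),\quad e_1'=(U,Z).$$
By (2) and (3),
$$\iota(V;Y,Z,U')=\iota(V;Y)+\iota(V,Y;Z)-\iota(Y;Z)\lesssim t,$$
and $\iota(V;U,Z)\lesssim a-b$. The six sides have the following loads.

| Side | Load is $\lesssim$ |
|---|---|
| $e_0$ | $-b$, by (4) |
| $e_1$ | $t-a$ |
| $e_0$ and shortened $e_1$ | $-b+\iota(Z;V,U,Y)-r\approx-b$ |
| $e_0'$ | $t-b$ |
| $e_1'$ | $(a-b)-a=-b$ |
| $e_0'$ and shortened $e_1'$ | $t+\iota(U',Y;Z)-b-r\approx t-b$ |

All are $\lesssim t-b$, so Lemma 5.3 applies. ∎

**Claim 5.7 (three users).** $\ 2\log\bar\alpha\gtrsim b-m$.

*Proof.* Build a walk in three steps, each with fresh randomness.

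1. Draw $(V,Y,U)$ from $p$.
2. Draw $(U',Z)$ from the conditional distribution under $p$ of $(U,Z)$ given $Y$.
3. Draw $(Y',U'')$ from the conditional distribution of $(Y,U')$ given $(U,Z)$ in steps 1–2.

Thus $(U,Y',U'',Z)$ is distributed as $(U,Y,U',Z)$. Both $(Y,U',Z)$ and $(Y',U'',Z)$ have the distribution of $(Y,U,Z)$ under $p$. The walk $(V;U,Y,U',Z,U'',Y')$ has edges
$$e_0=(U,Y),\qquad e_1=(U',Z),\qquad e_2=(U'',Y'),$$
$$e_0'=(U',Y),\qquad e_1'=(U'',Z),\qquad e_2'=(U,Y').$$

Claim 5.4 and the conditional independence in steps 2 and 3 give five estimates:
$$\iota(V;Y,U',Z)=\iota(V;Y)\lesssim0,\tag6$$
$$\iota(V;U,Z,Y',U'')=\iota(V;U)+\iota(V;Z|U)\lesssim a-b+\iota(V,U,Y;Z)=a-b+\iota(Y;Z)\approx m,\tag7$$
$$\iota(Y;U',Z)\le\iota(Y;Z)+h(U'|Z)\approx s+a-r=a-t,\tag8$$
$$\iota(e_2;V,e_0,e_1)=\iota(U'',Y';U,Z)\lesssim\iota(Y';U)+\iota(U'',Y';Z)\lesssim(a-t)+r=b+m,\tag9$$
$$\iota(e_2';V,e_0',Z)\le h(U)+\iota(Y';Z|U)\lesssim a+s=b+m.\tag{10}$$
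In (9) and (10) we used that $U$ is independent of $(U'',Z)$ given $Y'$. In (9) we also used (8), since $(Y',U)$ is distributed as $(Y,U')$.

The fourteen sides have the following loads.

| Side | Load is $\lesssim$ | By |
|---|---|---|
| $e_0$ | $-b$ | (4) |
| $e_1$ | $-a$ | (6) |
| $e_0,e_1$ | $-b+\iota(Y;U',Z)-a\lesssim-b-t$ | (8) |
| any of these three, with $e_2$ | $m-b$ | (9) |
| $e_2$ | $m-b$ | (7) |
| $e_0'$ | $-b$ | (6) |
| $e_0'$ and shortened $e_1'$ | $\iota(U',Y;Z)-b-r\approx-b$ | (6), (2) |
| either of these two, with $e_2'$ | $m-b$ | (10) |
| $e_1'$ | $m-a$ | (7) |
| $e_2'$ | $m-b$ | (7) |
| $e_1',e_2'$ | $m+\iota(Y';U'',Z)-a-b\lesssim m-t-b$ | (7), (8) |

All are $\lesssim m-b$, so Lemma 5.3 applies. ∎

### 5.5 Proof of Theorem 2.3

Add the first bound of Claim 5.5 to Claims 5.6 and 5.7. The unknowns $a,r,s$ cancel:
$$6\log\bar\alpha\ \gtrsim\ (a+r-b)+(b-r+s)+(2b-a-s)=2b.$$
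Thus $b\lesssim3\log\bar\alpha$. Since $t\lesssim r\lesssim\log G$, Claim 5.6 also gives $b\lesssim2\log\bar\alpha+\log G$.

Substituting each of these into the bound $2\log\bar\alpha\gtrsim\log n-b$ of Claim 5.5 yields
$$5\log\bar\alpha\gtrsim\log n\qquad\text{and}\qquad4\log\bar\alpha\gtrsim\log(n/G),$$
which is the theorem. ∎
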